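# On Identifying Micro Causal Effects from Subsampled Time Series in Summary Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohort studies and monitoring systems often record a process less frequently than it evolves. Existing criteria for identifying a micro causal effect from a summary causal graph (SCG) then fail, because their adjustment sets contain variables that were never recorded. We ask whether the SCG can compensate for the missing time points. We consider stationary first-order systems of finite-valued series with self-loops, with arbitrary mechanisms, instantaneous effects and cycles in the SCG. Call two series discordant if they have a common ancestor and neither parent set contains the other. We prove that an effect identifiable by adjustment at the full rate remains identifiable at every sampling period, for almost all mechanisms, if and only if the outcome is an ancestor of a member of a discordant pair. In that case the joint distribution of two consecutive visits also determines the unknown sampling period and the one-step dynamics of all ancestors of the outcome. Otherwise identification fails on an open set of models at every even period, even when the period is known.

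## 1 Introduction

Many causal questions in epidemiology and industry concern variables that evolve over time. When the full causal graph is known, the back-door criterion (Pearl, 2009) answers such questions by covariate adjustment. Practitioners, however, often know only which series influences which, and not at what lag. This knowledge is represented by a summary causal graph (SCG), which has one node per series and may contain cycles.

Adjustment in SCGs is now well understood. Assaad et al. (2024) gave conditions under which the micro causal effect of $X_{t-\gamma}$ on $Y_t$ is identifiable by adjustment, and Yvernes et al. (2025) proved them complete. Belciug et al. (2025) restated these conditions through kinship relations and derived a large family of adjustment sets. They also stress a limitation: the data must be collected at the rate at which they are generated. If only every second time point is recorded, a back-door path can run entirely through unrecorded variables, and no adjustment blocks it.

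Yet under causal stationarity the unrecorded variables obey the same mechanisms as the recorded ones. If $P$ is the one-step transition matrix, recording every $k$-th step reveals $P^k$. A stochastic matrix can have several stochastic $k$-th roots (Higham and Lin, 2011), but the true root must also respect the SCG. This raises the question of which SCGs rule out the wrong roots.

Earlier work on subsampling mostly follows two lines. The first recovers graphs (Danks and Plis, 2013; Hyttinen et al., 2016). In particular, Liu et al. (2023) recover the SCG nonparametrically for first-order systems with self-loops and no instantaneous effects. The second recovers parameters of linear models, using non-Gaussian noise (Gong et al., 2015; Tank et al., 2019) or a component observed at the full rate (Anderson et al., 2016). Recently, Mlikota (2026) characterized identification of the latent frequency of autoregressions, and Reiter (2026) studied effects in linear models with temporally incomplete observations.

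The idea that prior restrictions can exclude spurious solutions is due to Phillips (1973), and Blevins (2017) developed it into generic identification results. These works use linear restrictions on a continuous-time coefficient matrix. In our setting every entry of $P$ is positive, and the restrictions are conditional independences that depend on an unknown orientation of the instantaneous edges. To our knowledge, no graphical characterization was available in this setting.

In this paper, we introduce the SCG-anchor criterion, which only compares parent sets and ancestors. We show that it guarantees generic identification of the effect and of the sampling period, with no assumption on the form of the mechanisms. We then show that it is necessary for identification at all periods.

Section 2 sets up the problem. Section 3 presents the criterion and its sufficiency, and Section 4 its necessity. Section 5 discusses limitations, and Section 6 concludes. The proofs are in the Appendix.

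## 2 Preliminaries and problem setup

We follow the terminology of Belciug et al. (2025), and write sets of nodes in blackboard bold. Let $\mathcal G^s=(\mathbb V^s,\mathbb E^s)$ be an SCG. We make three assumptions about the underlying dynamic structural causal model.

**Assumption 1 (No hidden confounding and stationarity).** The exogenous variables are independent, each enters one mechanism, and the mechanisms do not change over time. The process is in its stationary regime.

**Assumption 2 (First order with self-loops).** At the rate at which the data are generated, the maximal lag is $\gamma_{max}=1$. Every node of $\mathcal G^s$ has a self-loop.

**Assumption 3 (Finite values and positivity).** Each series $V$ takes $m_V\ge2$ values, with $m_V$ finite, and every mechanism gives positive probability to each value.

**Definition 1 (Compatible FT-DAG and model).** A *compatible full-time DAG* (FT-DAG) $\mathcal G$ assigns to each edge of $\mathcal G^s$ a non-empty set of lags in $\{0,1\}$, so that the lag-0 edges are acyclic. A *model* $\theta$ on $\mathcal G$ consists of one positive conditional probability table $q_V$ for each series, given its parents in $\mathcal G$. A table may ignore some of its arguments. A *compatible model* is a model on some compatible FT-DAG.

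The models on $\mathcal G$ form an open subset of an affine space, and "almost every" refers to Lebesgue measure on it. A model defines a Markov chain with transition matrix

$$P_\theta(x,y)=\prod_{V\in\mathbb V^s}q_V\big(y_V\mid \text{lag-1 parents in }x,\ \text{lag-0 parents in }y\big).$$

**SCG concepts.** The sets $Pa(V)$, $An(V)$ and $De(V)$ and the strongly connected component $Scc(V)$ refer to $\mathcal G^s$ unless another graph is named. All four contain $V$; for $Pa(V)$ this is due to the self-loop. A set is *ancestral* if it contains the parents of its members. The series in an ancestral set form a Markov chain of their own. A strongly connected component is *complete* if each of its nodes is a parent of all the others.

Throughout, $X\in An(Y)\setminus\{Y\}$, $\gamma\ge 0$, and the target is $\Pr(y_t\mid do(x_{t-\gamma}))$. We call this effect *adjustable* if one of the following holds:

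- **A.** $Scc(X)=\{X\}$.
- **B.** $\gamma=0$, $Scc(X)\ne\{X\}$, and $An(Y,\mathcal G^s\setminus\{X\})\cap Scc(X)=\emptyset$.

These are Conditions A and B of Belciug et al. (2025, Theorem 1). Their Condition C cannot hold when $Y$ has a self-loop. By their Theorem 2, an adjustable effect satisfies, in every compatible model,

$$\Pr(y_t\mid do(x_{t-\gamma}))=\sum_{z}\Pr(y_t\mid x_{t-\gamma},z)\Pr(z),\tag{1}$$

where $z$ ranges over the values of $Pa(Scc(X))$ at time $t-\gamma-1$ and of $Pa(Scc(X))\setminus Scc(X)$ at time $t-\gamma$. Hence the transition matrix of $An(Y)$ determines the effect.

**Subsampling.** All series are recorded at the multiples of a *period* $k\ge1$. The law of the recorded process carries the same information as $P_\theta^k$, and so does the law of two consecutive visits. For $k\ge2$, Equation (1) cannot be evaluated directly, since it involves two consecutive time points.

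**Definition 2 (Generic identifiability).** An effect is *generically identifiable at period $k$* if, for every compatible FT-DAG $\mathcal G$ and almost every model $\theta$ on $\mathcal G$, every compatible model $\theta'$ with $P_{\theta'}^k=P_\theta^k$ has the same effect as $\theta$.

Only the true model is required to be generic. The competitor $\theta'$ is arbitrary, and it may use other lags and other orientations of the instantaneous edges. We consider three problems.

**Problem 1.** Find a condition on the SCG under which an adjustable effect is generically identifiable at every period.

**Problem 2.** Determine whether this condition still suffices when the period is unknown.

**Problem 3.** Determine whether the condition is necessary.

## 3 A criterion for identifying causal effects from subsampled data in SCGs

We first explain why Definition 2 allows an exceptional set of models. Without it, no SCG would give a guarantee that holds for all state spaces.

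**Proposition 1.** *For every SCG satisfying Assumption 2, every $X\in An(Y)\setminus\{Y\}$ and every $\gamma\ge0$, there are finite state spaces and two compatible models with different effects such that $P_\theta^k=P_{\theta'}^k$ for all $k\ge2$.*

The models in the proof are very special. For almost all models, the answer depends on the following property of the SCG.

**Definition 3 (SCG-anchor criterion).** Two nodes $U,W$ are *discordant* if

$$An(U)\cap An(W)\neq\emptyset,\qquad Pa(U)\not\subseteq Pa(W),\qquad Pa(W)\not\subseteq Pa(U).$$

A node $Y$ is *anchored* if some node of $De(Y)$, possibly $Y$ itself, belongs to a discordant pair.

The criterion requires no enumeration of paths and can be checked in time $O(|\mathbb V^s|^3)$. Table 1 gives examples.

| SCG (self-loops omitted) | A discordant pair | Is $Y$ anchored? |
|---|---|---|
| $X\to Y$ | none | no |
| $X\to Y\leftarrow W$ | none | no |
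| $W\to X\to Y$ and $W\to Y$ | none | no |
| $W\to X\to Y$ | $X,Y$ | yes |
| $W\leftarrow X\to Y$ | $W,Y$ | yes |
| $X\to Y\to W$ | $Y,W$ | yes |
| $X\to Y\rightleftarrows W$ | $X,W$ | yes |

*Table 1: The SCG-anchor criterion on small SCGs.*

The next theorem solves Problems 1 and 2.

**Theorem 1.** *Suppose that $Y$ is anchored. For every compatible FT-DAG $\mathcal G$ and almost every model $\theta$ on $\mathcal G$, the following holds. If $k,k'\ge1$ and a compatible model $\theta'$ satisfies $P_{\theta'}^{k'}=P_\theta^{k}$, then $k'=k$, and $\theta$ and $\theta'$ have the same transition matrix on $An(Y)$. In particular, they agree on every adjustable effect on $Y$.*

The lag $\gamma$ need not be a multiple of $k$. For instance, in the SCG $W\to X\to Y$, weekly visits determine the effect of a daily process from one day to the next. They also determine that seven steps separate two visits.

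The proof rests on the following observation. A competing root has the same eigenvectors as $P_\theta$, and it chooses one root for each eigenvalue of $P_\theta^k$. If it respects the SCG on a set of models of positive measure, it continues to do so under analytic continuation. We move the mechanism of one series until two eigenvalues meet. If different roots were chosen for them, the competing matrix has a pole with a residue of rank one. A discordant pair provides a conditional independence that such a residue cannot satisfy.

Two cases are of particular practical interest.

**Corollary 1.** *For an adjustable effect, $Y$ is anchored in each of the following cases:*

1. *Condition B holds.*
2. *There is a node $W\notin\{X,Y\}$ whose only edge besides its self-loop is $W\to X$, $X\to W$ or $Y\to W$.*

Belciug et al. (2025) observe that lag zero, which Condition B concerns, keeps its meaning under subsampling. Proposition 1 shows that these effects can nevertheless be lost, and the first item shows that this almost never happens. The second item is a design rule: one suitable auxiliary series, recorded at the same slow rate, is enough. That series may be a descendant of the outcome, in which case it plays no part in Equation (1).

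## 4 Necessity of the criterion

When the outcome is not anchored, the ambiguity is not confined to exceptional models.

**Theorem 2.** *Consider an adjustable effect, and suppose that $Y$ is not anchored. Let $k\ge2$, and suppose that $k$ is even or that $Scc(Y)$ is complete. Then, for any state spaces, there are a compatible FT-DAG and a non-empty open set of models $\theta$ on it, each of which admits a compatible model $\theta'$ with $P_{\theta'}^k=P_\theta^k$ and a different effect.*

Combining the two theorems solves Problem 3.

**Corollary 2.** *For an adjustable effect, the following are equivalent:*

1. *$Y$ is anchored.*
2. *The effect is generically identifiable at every period.*
3. *The effect is generically identifiable at some even period.*

*If $Scc(Y)$ is complete, and in particular if it has at most two nodes, these are also equivalent to generic identifiability at some period $k\ge2$.*

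Thus, among adjustable effects, robustness to subsampling depends only on the position of the outcome in the SCG. It does not depend on the treatment, the lag or the sizes of the state spaces.

As an illustration, consider the six SCGs in Figures 3 and 4 of Belciug et al. (2025). The outcome is anchored in five of them. The exception is their Figure 3(a), with edges $W\to X\to U\to Y$, $W\to Y$ and $X\to Y$, where every node is a parent of $Y$. In that SCG the effects of $X$ on $Y$ are not generically identifiable at any period $k\geq 2$. The effects of $X$ on $U$ are, because $X$ and $U$ are discordant.

## 5 Discussion

Identification comes from the edges that are absent from the SCG. Adding a doubtful edge can therefore destroy it, as the third and fourth rows of Table 1 show, even if the effect stays adjustable.

For a known period the result is constructive. For almost every model, $P_\theta^k$ has finitely many $k$-th roots. One keeps those that come from a compatible model and applies Equation (1) to any of them. This is a population-level statement, and we make no claim about computational cost or finite-sample accuracy. Since $P_\theta^k$ approaches a matrix of rank one as $k$ grows, long periods should be expected to require large samples.

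Assumption 2 is used throughout the proofs, and we do not treat higher orders or series without self-loops. Corollary 2 also leaves one finer question open: identifiability at a single odd period when $Y$ is not anchored and $Scc(Y)$ is not complete.

## 6 Conclusion

For finite-valued first-order systems with self-loops, we characterized the adjustable micro causal effects that generically survive subsampling at every period. They are those whose outcome is an ancestor of a member of a discordant pair, and for them the period need not be known. Natural next steps are efficient estimation, longer lags and hidden confounding.

## A Appendix

Nodes other than $X$ and $Y$ are written in lower case. Matrices act on functions by $Pf(x)=\sum_yP(x,y)f(y)$. We write $\mathcal F(\mathbb S)$ for the space of functions of the coordinates in $\mathbb S$. If $\mathbb S$ is ancestral, then $\mathcal F(\mathbb S)$ is invariant under $P_\theta$, and the restriction is the transition matrix of $\mathbb S$.

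### A.1 Proof of Proposition 1

Fix a directed path from $X$ to $Y$. Let $X_t$ consist of two signs $(u_t,v_t)$. The sign $u_t$ is fresh and uniform, and $\Pr(v_t=1\mid u_{t-1})$ equals $1/2$ if $u_{t-1}=1$ and $1/4$ otherwise. The second node of the path carries a sign $w_t$ with conditional mean

$$\delta\,u_{t-1}v_t/\Pr(v_t\mid u_{t-1}).$$

Each later node of the path copies the sign of its predecessor at lag 0. The series $Y$ carries $\gamma$ further signs, each of which copies the preceding one at lag 1. Every copy is flipped independently with probability $1/4$. All other series are independent uniform signs. Taking $\delta=0$ and $\delta=1/8$ gives two compatible models.

Group together $u_{t-1}$, $v_t$, $w_t$ and the successive copies of $w_t$. Different groups are independent. The law of $(u_{t-1},v_t,w_t)$ depends on $\delta$ only through the additive term $\delta u_{t-1}v_tw_t/4$, which vanishes when either $u_{t-1}$ or $v_t$ is summed out. For $k\ge2$ these two signs are never both recorded, so the recorded processes have the same law.

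Under an intervention on $X_t$ that sets $v_t=1$, the mean of $w_t$ is $\delta(2-4)/2=-\delta$. The mean of the last sign of $Y_{t+\gamma}$ is a fixed non-zero multiple of this, so the effects differ. ∎

### A.2 Proof of Theorem 1

Fix $k$, $k'$, the true FT-DAG $\mathcal G$ and the FT-DAG $\mathcal G'$ of the competitor, and put $\rho=k/k'$. There are countably many such choices, so it suffices to treat one.

#### Step 1: Equations satisfied by the competitor

An *order* is an ordering of the nodes in which all lag-0 edges of $\mathcal G'$ point forward. Let $\mathbb S$ be the set of predecessors of a node $j$ in some order, and let $l\notin Pa(j)$. The transition matrix $R$ of any model on $\mathcal G'$ satisfies

$$R1=1,\qquad R(fh)(x)\,Rh(\tilde x)=R(fh)(\tilde x)\,Rh(x).\tag{2}$$

Here $f\in\mathcal F(\{j\})$, $h$ is the indicator of a value of the coordinates in $\mathbb S$, and $x,\tilde x$ differ only at $l$. Indeed, $R(fh)(x)/Rh(x)$ is the mean of $f$ under the table of $j$, which does not involve $x_l$.

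Call $(i,j)$ a *test pair* if $i$ precedes $j$ in some order and one of the following holds:

- **(I)** $i\in An(j)$ and $Pa(i)\not\subseteq Pa(j)$.
- **(II)** $i\notin An(j)$, $j\notin An(i)$, and $i,j$ have a common parent $s$.

If $j\notin An(i)$, listing $An(i)$ first gives an order in which $i$ precedes $j$. In particular, the reverse of a test pair of type (II) is again a test pair.

*There is a test pair with $Y\in An(j)$.* Let $w\in De(Y)$ be discordant with $w'$. Suppose first that one of them is an ancestor of the other. Take an order that lists the strongly connected components topologically, and call the earlier of the two nodes $i$ and the later one $j$. Then (I) holds and $w\in An(j)$.

Otherwise put $j=w$. On a directed path from a common ancestor to $w'$, let $s\to i$ be the edge that leaves $An(j)$. Neither $s$ nor $i$ is a descendant of $j$, since $w'$ is not. If $s\in Pa(j)$, then $(i,j)$ has type (II). If not, $(s,j)$ has type (I).

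#### Step 2: From almost all models to identities

Let $\Theta$ be the complex affine space of tables on $\mathcal G$ whose entries sum to one for each value of the parents. Let $\Theta^\circ$ be the set on which the eigenvalues of $P_\theta^k$ are simple and non-zero.

For each node $v$ fix numbers $\lambda_{v,1},\dots,\lambda_{v,m_v-1}\in(0,1)$, and put $\lambda_{v,0}=1$. Choose them so that the products $\lambda_\beta=\prod_v\lambda_{v,\beta_v}$ are distinct for distinct multi-indices $\beta$. A *product point* is an element of $\Theta$ in which each series depends only on its own past and has these eigenvalues, in some eigenbasis $(1,\phi_{v,1},\dots,\phi_{v,m_v-1})$. Product points lie in $\Theta^\circ$. Hence $\Theta^\circ$ is the complement of a proper algebraic subset, and it is connected.

If $\theta\in\Theta^\circ$ and $R^{k'}=P_\theta^k$, then $R$ commutes with $P_\theta^k$. So $R$ is obtained by choosing a $k'$-th root of each eigenvalue of $P_\theta^k$. The pairs $(\theta,R)$ therefore form a finite holomorphic covering of $\Theta^\circ$. Each connected component is a complex manifold that covers all of $\Theta^\circ$.

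Suppose that one of the equations (2) does not hold identically on a component. In each local chart it is then a non-zero holomorphic function of $\theta$, whose real zeros form a null set. Thus, for almost every model $\theta$, every competitor lies on a component $\mathcal W$ on which all the equations (2) hold identically. Fix such a component.

Near a point of $\mathcal W$ above a product point, we have $R=F(P_\theta)$, where

$$F(z)=\omega_\beta z^\rho\quad\text{for $z$ near }\lambda_\beta .$$

The $\omega_\beta$ are roots of unity, and $\omega_0=1$ because $R1=1$. The complex eigenbases form a connected set, and moving them changes no eigenvalue. By lifting paths, the same function $F$ describes a part of $\mathcal W$ above a neighbourhood of *every* product point.

We will prove that, for every test pair $(i,j)$,

$$\rho=1,\qquad \omega_\beta=1\ \text{ for all $\beta$ supported in }An(j).\tag{3}$$

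This suffices. It gives $k'=k$, and it gives $R=P_\theta$ on $\mathcal F(An(j))$ on an open part of $\mathcal W$, hence on all of $\mathcal W$. Step 1 and Equation (1) then give the theorem.

#### Step 3: Reduction to binary series

Fix a test pair and a corresponding order. Put $\mathbb U=An(j)\cup\{i\}$ and $\mathbb I=\mathbb U\setminus An(j)$, so that $\mathbb I=\emptyset$ in case (I) and $\mathbb I=\{i\}$ in case (II). From now on, $\mathbb S$ denotes the predecessors of $j$ within $\mathbb U$. It contains $i$.

Choose an index $\beta_v\ge1$ for each $v\in\mathbb U$, and write $\lambda_v=\lambda_{v,\beta_v}$. For $b\subseteq\mathbb U$, let $\omega_b$ be the value of $\omega$ at the multi-index equal to $\beta_v$ on $b$ and to $0$ elsewhere. Every multi-index supported in $\mathbb U$ arises from some such choice.

For $v\in\mathbb U$, retain two states and call them $\pm1$. Let $\phi_{v,\beta_v}$ equal $\pm1$ on them, and let the other non-constant basis functions be the indicators of the other states. For $v\notin\mathbb U$, retain one state and use the indicators of the others. At this product point, no transition leaves the retained states.

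Now vary the tables of $\mathbb U$ within the retained states. No transition of $P_\theta$ leaves these states, and the same holds for $F(P_\theta)$, which is a polynomial in $P_\theta$. We may therefore restrict both matrices to them. Describing a binary mechanism by its conditional mean, we obtain:

> For every binary model $P$ on $\mathbb U$ near the *base model*, in which each $v$ has mean $\lambda_vx_v$, the matrix $F(P)$ satisfies (2) for $j$, $\mathbb S$ and every $l\in\mathbb U\setminus Pa(j)$.

Write $\chi_b(x)=\prod_{v\in b}x_v$, and use the same symbol for multiplication by this function. The $\chi_b$ are the eigenfunctions of the base model. For a matrix $Q$ near the base model on a subset of $\mathbb U$, we label the eigenvalues $\mu_b$ and the rank-one spectral projectors $\Pi^Q_b$ accordingly.

For each edge $u\to w$ with $u\ne w$, fix one of its lags in $\mathcal G$. Put $\xi_{uw}(x,y)=x_u$ for lag 1 and $\xi_{uw}(x,y)=y_u$ for lag 0. With $\circ$ denoting the entrywise product, $\xi_{uw}\circ Q$ equals $\chi_uQ$ or $Q\chi_u$, respectively.

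We will repeatedly add a node $w$ to a model $Q$ whose nodes do not depend on $w$. Give $w$ the mean $z\,x_wg+g_0$, where $z$ is a scalar and $g,g_0$ are functions of the $\xi_{uw}$. Put $T=g\circ Q$ and $C=g_0\circ Q$. For a function $h$ of the other nodes,

$$Ph=Qh,\qquad P(\chi_wh)=z\chi_wTh+Ch.\tag{4}$$

Take $z$ near $\lambda_w$ and $g$ near $1$, and let $\tau_b$ be the eigenvalues of $T$. If $Th=\tau_bh$, then $\chi_wh+(z\tau_b-Q)^{-1}Ch$ is an eigenfunction of $P$. Hence, for any function $H$ on the spectrum of $P$,

$$H(P)(\chi_wh)=\chi_wH(zT)h+\sum_{a,b}\frac{H(z\tau_b)-H(\mu_a)}{z\tau_b-\mu_a}\,\Pi^Q_aC\,\Pi^T_bh.\tag{5}$$

#### Step 4: A non-degenerate binary model

Apply this construction with $w=j$ and with $Q$ a model on $\mathbb U\setminus\{j\}$. Fix $l\in Pa(i)\setminus Pa(j)$, taking $l=i$ in case (II). In both cases $l\in\mathbb U\setminus\{j\}$.

**Lemma 1.** *There are $Q,g,g_0$, arbitrarily close to the base model, to $1$ and to $0$ respectively, with the following properties for $a,b\subseteq\mathbb U\setminus\{j\}$:*

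- *(a) The ratios $\mu_a/\tau_b$ are distinct for distinct pairs $(a,b)$.*
- *(b) $\Pi_b^Th\ne0$ for every indicator $h$ of a value of the coordinates in $\mathbb S$.*
- *(c) $\Pi^Q_aC\,\Pi^T_b\ne0$ if $b=a$ or $b=a\cap\mathbb I$.*
- *(d) $F(Q)\chi_i$ depends on $x_l$.*

*Proof.* Each of these finitely many requirements asks that a holomorphic function be non-zero at a point of a connected neighbourhood. It suffices to satisfy each one separately. Below, nodes whose mechanism is not specified keep their base mechanism, and each $\varepsilon$ is small and non-zero.

**(a)** The claim is clear for two pairs with the same $b$. For $b\ne b'$, it suffices to find a $Q$ for which $\tau_b/\tau_{b'}$ varies with $g$, because the $\mu_a$ do not depend on $g$. Put $e_b(u)=\operatorname{tr}(\chi_u\Pi_b^Q)$. If $u\in Pa(j)\setminus\{j\}$ and $g=1+\varepsilon\xi_{uj}$, then

$$\frac{d}{d\varepsilon}\log\tau_b\Big|_{\varepsilon=0}=\frac{\operatorname{tr}\big((\xi_{uj}\circ Q)\Pi_b^Q\big)}{\mu_b}=e_b(u).$$

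So we need $Q$ and $u$ with $e_b(u)\neq e_{b'}(u)$.

Suppose that $b$ and $b'$ differ within $An(j)$. Let $w_1$ be a node at which they differ that is closest to $j$, and let $w_1\to\dots\to w_r\to j$ be a shortest path. Then $b$ and $b'$ agree at $w_2,\dots,w_r$. Add the nodes of the path one at a time, with $z=\lambda_{w_n}$ and $g=1$. Use $g_0=\varepsilon$ for $w_1$ and $g_0=\varepsilon\xi_{w_{n-1}w_n}$ for $n\geq 2$.

In (5), the trace of $\chi_wH(P)$ equals the trace of the operator given by the double sum. Taking $H$ to be the indicator of one eigenvalue gives

$$e_b(w_n)=\pm\frac{\varepsilon}{1-\lambda_{w_n}}\,e_b(w_{n-1}),\qquad e_b(w_0):=1,$$

with the minus sign exactly when $w_n\in b$. Here $e_b(w_n)$ is computed in the model on $w_1,\dots,w_n$. The nodes off the path are independent and contribute factors of trace one. Thus $e_b(w_r)=-e_{b'}(w_r)\ne0$.

Otherwise we are in case (II), and $b,b'$ differ only at $i$. Give $i$ the mean $\lambda_ix_i(1+\varepsilon\xi_{si})$. If $i\notin b$, then $e_b(s)=0$. If $i\in b$, then $e_b(s)=\operatorname{tr}(\chi_s\Pi)$ for a spectral projector $\Pi$ of the $2\times2$ matrix $T_s=(1+\varepsilon\xi_{si})\circ Q_s$, where $Q_s$ is the base matrix of $s$. Writing $\Pi=(T_s-\tau')/(\tau-\tau')$ in terms of the two eigenvalues of $T_s$, we get $e_b(s)=\varepsilon(1+\lambda_s)/(\tau-\tau')\ne0$.

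**(b) and (c)** Choose a spanning tree of $An(j)$ whose edges are edges of the SCG and point towards $j$. Let $\mathbb T_w$ be the subtree consisting of $w$ and the nodes that reach $w$ in this tree. We prove by induction that, for each $b\subseteq\mathbb T_w$, some model $P$ on $\mathbb T_w$ arbitrarily near the base has $\Pi_b^P\chi_w\ne0$.

Let $Q$ be the product of the models supplied by induction for the tree parents $u$ of $w$, and let $\xi=\prod_u\xi_{uw}$. For a leaf, $Q=\xi=1$. The function $f=(\xi\circ Q)1$ is a product of factors $\chi_u$ or $Q\chi_u$, so

$$\Pi^Q_{b\setminus\{w\}}f\ne0.\tag{6}$$

If $w\notin b$, give $w$ the mean $\lambda_wx_w+\varepsilon\xi$. Then $(P-\lambda_w)\chi_w=\varepsilon f$, and (6) gives $\Pi_b^P\chi_w\ne0$.

If $w\in b$, give $w$ the mean $\lambda_wx_w(1+\varepsilon\xi)$. Then $T1-1=\varepsilon f$. By (6) and continuity,

$$\Pi^T_{b\setminus\{w\}}1\ne0,\tag{7}$$

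and so $\Pi_b^P\chi_w=\chi_w\Pi^T_{b\setminus\{w\}}1\neq0$. This completes the induction.

Now use these constructions at the root $w=j$, leaving $i$ independent in case (II). With $g=1$ and $g_0=\varepsilon\xi$, relation (6) gives $\Pi^Q_aC\chi_{a\cap\mathbb I}\ne0$. This is (c) for $b=a\cap\mathbb I$. For $b=a$, take $g=1$ and $g_0=\varepsilon$, so that $C=\varepsilon Q$.

Relation (7) gives $\Pi^T_b\chi_{b\cap\mathbb I}\ne0$. Since $\chi_{b\cap\mathbb I}\in\mathcal F(\mathbb S)$, property (b) can be satisfied for at least one indicator $h$. Exchanging the two states of a node preserves our family of models, the base model and the labels. These exchanges act transitively on the indicators, so (b) can be satisfied for each $h$.

**(d)** If $l=i$, use the base model. Otherwise give $i$ the mean $\lambda_ix_i+\varepsilon\xi_{li}$. Then $Q\chi_i=\lambda_i\chi_i+\varepsilon'\chi_l$ with $\varepsilon'\ne0$. The coefficient of $\chi_l$ in $F(Q)\chi_i$ is $\varepsilon'(F(\lambda_i)-F(\lambda_l))/(\lambda_i-\lambda_l)$, which is non-zero because $|F(\lambda_i)|\ne|F(\lambda_l)|$. ∎

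#### Step 5: The competitor has no poles

Fix $Q,g,g_0$ as in Lemma 1, and put $Q'=F(Q)$. For $z$ near $\lambda_j$, Equation (2) reads

$$F(P)(\chi_jh)(x)\;Q'h(\tilde x)=F(P)(\chi_jh)(\tilde x)\;Q'h(x).\tag{8}$$

The matrix $Q'$ does not depend on $z$. Substitute (5) with $z=e^\nu$ and $F(z\tau_b)=\omega_{b\cup\{j\}}e^{\rho\nu}\tau_b^\rho$. Both sides of (8) become meromorphic functions of $\nu$ on the whole complex plane, so they agree everywhere.

Let $b=a$ or $b=a\cap\mathbb I$, and let $n$ be an integer. By (a), only the term $(a,b)$ of (5) can have a pole at $\nu=\log\mu_a-\log\tau_b+2\pi n\sqrt{-1}$. Its residue is

$$\big(\omega_{b\cup\{j\}}e^{2\pi n\rho\sqrt{-1}}-\omega_a\big)\,\mu_a^{\rho-1}\,\Pi_a^QC\,\Pi_b^Th .$$

By (b) and (c), $\Pi_a^QC\,\Pi_b^Th$ is a non-zero multiple of the eigenfunction $r_a$ of $Q$. If the first factor were non-zero, taking residues in (8) would give

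$$r_a(x)\,Q'h(\tilde x)=r_a(\tilde x)\,Q'h(x)\quad\text{for every indicator }h.$$

Summing over $h$ and using $Q'1=1$ gives $r_a(x)=r_a(\tilde x)$. The function $r_a$ is close to $\chi_a$, so it has no zeros. Hence $Q'h$ does not depend on $x_l$ for any $h\in\mathcal F(\mathbb S)$. For $h=\chi_i$ this contradicts (d).

The first factor therefore vanishes for every $n$. It follows that $\rho$ is an integer and that

$$\omega_{a\cup\{j\}}=\omega_a=\omega_{(a\cap\mathbb I)\cup\{j\}}=\omega_{a\cap\mathbb I}\qquad\text{for all }a\subseteq\mathbb U\setminus\{j\}.$$

Since $\omega_\emptyset=1$, this proves the second part of (3). In case (II), applying that conclusion to the test pair $(j,i)$ gives $\omega_{\{i\}}=1$. So in both cases $\omega_b=1$ for all $b\subseteq\mathbb U$.

#### Step 6: The periods agree

We now have $F(P)=P^\rho$ near the base model. The equations (2) for $P^\rho$ are polynomial in the tables, so they hold for all binary models on $\mathbb U$. Suppose that $\rho\ge2$, and write $x(0),x(1),\dots$ for the chain.

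Let $w\in Pa(j)\setminus\{j\}$. Give $j$ the mean $zx_j+\xi_{wj}/2$ with $|z|<1/2$, and let no other node depend on $j$. Then $E[x_j(\rho)\mid x(0),x_{\mathbb S}(\rho)]$ is a polynomial in $z$. For either lag of $w\to j$, one of its coefficients is half of

$$D=E[x_w(1)\mid x(0),x_{\mathbb S}(\rho)].$$

By (2), $D$ does not depend on $x_l(0)$ for any $l\in\mathbb U\setminus Pa(j)$. We contradict this in both cases, giving mean zero to all nodes not mentioned.

In case (I), $An(j)\ne Pa(j)$, so we can choose distinct nodes $l\to w\to j$ with $l\notin Pa(j)$. Give $l$ the mean $x_l/2$ and $w$ the mean $\xi_{lw}/2$. For lag 1, $D=x_l(0)/2$. For lag 0, $2D$ is the conditional mean of $x_l(1)$. The conditional odds of $x_l(1)=1$ equal $3^{x_l(0)}$ times a positive likelihood ratio that does not involve $x_l(0)$. Either way, $D$ depends on $x_l(0)$.

In case (II), take $w=s$ and $l=i$, and give $i$ the mean $x_i(2+\xi_{si})/4$. The conditional law of $x_s(1)$ is proportional to

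$$1+c\,x_i(0)\,x_i(\rho)\,\big(2+x_s(1)\big),$$

where $c>0$ does not involve $x_s(1)$. So $D$ has the sign of $x_i(0)x_i(\rho)$, and it depends on $x_i(0)$.

Hence $\rho=1$, which proves (3) and the theorem. ∎

### A.3 Proof of Theorem 2

**Lemma 2.** *Suppose that $Y$ is not anchored. Then the strongly connected components in $De(Y)$ are totally ordered by ancestry, say as $\mathbb K_1=Scc(Y),\dots,\mathbb K_n$. Put $\mathbb A_r=An(\mathbb K_r)$, $\mathbb M_r=\mathbb A_r\setminus\mathbb K_r$ and $\mathbb M_{n+1}=\mathbb V^s$. For each $r\le n$:*

- *(a) The parent sets of the nodes of $\mathbb K_r$ form a chain under inclusion, and each contains $\mathbb M_r$.*
- *(b) No edge joins $\mathbb A_r$ and $\mathbb M_{r+1}\setminus\mathbb A_r$.*

*Proof.* If $w\in De(Y)$ and $u$ have a common ancestor, their parent sets are nested. Because of the self-loops, one of the two nodes is then a parent of the other. Applying this within $De(Y)$ gives the total order and the chains. If $u\in\mathbb M_r$ and $w\in\mathbb K_r$, then $w\notin Pa(u)$, so $u\in Pa(w)$. This proves (a).

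No edge enters the ancestral set $\mathbb A_r$. If an edge leaves it and ends at $u$, then $u$ shares an ancestor with any $w\in\mathbb K_r$, and $u\notin Pa(w)$. So $w\to u$, and $u$ lies in a later component $\mathbb K_{r'}$. These components are disjoint from $\mathbb M_{r+1}$, which proves (b). ∎

Conditions A and B both give $Y\notin Scc(X)$. Hence $X\in\mathbb M_1$, and $X\to Y$ is an edge by Lemma 2. Let $\mathcal G$ have every edge at lag 1, together with $X\to Y$ at lag 0. We consider models on $\mathcal G$ whose matrix $P$ has simple non-zero eigenvalues, and we write $P$ also for its restrictions to ancestral sets.

#### Step 1: Constructing a competitor

List $\mathbb K_r$ as $w_1,w_2,\dots$ by increasing parent sets. Consider the following property of a matrix $R$ on $\mathbb A_r$:

$$R\,\mathcal F(\mathbb M_r\cup\{w_1,\dots,w_p\})\subseteq\mathcal F(Pa(w_p))\quad\text{for all }p.\tag{9}$$

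Suppose that $R$ is positive and stochastic, satisfies (9), and restricts on $\mathcal F(\mathbb M_r)$ to the matrix of a compatible model. Then $R$ is itself the matrix of a compatible model. Indeed, the law of $y_{w_p}$ given $x$, $y_{\mathbb M_r}$ and $y_{w_1},\dots,y_{w_{p-1}}$ is a ratio of two marginals of $R$. By (9) and Lemma 2(a), this ratio involves only parents of $w_p$.

The matrix $P$ satisfies (9). So does $\pm P+N$ whenever the range of $N$ lies in $\mathcal F(\mathbb M_r)$.

Define $R_1$ on $\mathbb A_1$ by multiplying the eigenvalues of $P$ by $k$-th roots of unity, with factor $1$ on $\mathcal F(\mathbb M_1)$. The other factors are as follows.

- If $k$ is even, they are all $-1$. Then $R_1+P$ has range in $\mathcal F(\mathbb M_1)$, so (9) holds.
- If $k$ is odd, they will be chosen in Step 2, with conjugate factors for conjugate eigenvalues. Here $\mathbb K_1$ is complete, so all its parent sets equal $\mathbb A_1$, and (9) holds automatically.

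By Lemma 2(b), the matrix $P$ on $\mathbb M_{r+1}$ is a tensor product, one factor of which is $P$ on $\mathbb A_r$. Replace this factor by $R_r$. For $r<n$, define $R_{r+1}$ to be the resulting matrix on $\mathcal F(\mathbb M_{r+1})$, and to be $P$ on the $P$-invariant complement of that space in $\mathcal F(\mathbb A_{r+1})$. Then $R_{r+1}-P$ has range in $\mathcal F(\mathbb M_{r+1})$, so (9) holds. For $r=n$, the replacement gives a matrix $R$ on all the series.

The matrix $R$ is real, has the same eigenvectors as $P$, and satisfies $R1=1$ and $R^k=P^k$. Whenever it is positive, it comes from a compatible model $\theta'$ with the same tables as $\theta$ on $\mathbb M_1$. With the factors held fixed, $\theta'$ and both effects depend continuously on $\theta$. It therefore suffices to find one model for which $R$ is positive and the effects differ.

#### Step 2: The effects differ

Let every series other than $Y$ be an independent chain with a symmetric transition matrix close to the uniform one. Let $Q$ be the matrix of $X$. Take an eigenfunction $\phi$ of mean zero, with eigenvalue $\alpha\ne0$, and a state $x$ with $\phi(x)\ne0$. Put

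$$\sigma=\frac1{m_X}\sum_{x'}\frac{\phi(x')}{Q(x',x)} .$$

If the non-unit eigenvalues of $Q$ are proportional to a small number $\eta$, then $\sigma=-m_X\alpha\phi(x)+O(\eta^2)$, which is non-zero.

Let $T$ be a small real $m_X\times m_X$ matrix, let $\zeta$ be a row vector of norm at most one, and put $C=\phi\,\zeta(\alpha-T)$. Take a basis $\psi,\psi_2,\dots$ of the functions of $Y$ that have mean zero under the uniform law. Define the table of $Y$ by

$$E[\psi(Y_t)\mid Y_{t-1}=y,\ X_{t-1}=x',\ X_t=x'']=\frac{T(x',x'')\psi(y)+C(x',x'')}{Q(x',x'')},$$

and by letting the conditional mean of each $\psi_p(Y_t)$, $p\ge2$, be a small constant multiple of $\psi_p(y)$.

For $f\in\mathcal F(\{X\})$ put $\iota(f)=\psi f-(\zeta f)\phi$. Since $P(\psi f)=\psi Tf+Cf$, we have

$$P\iota(f)=\iota(Tf).$$

The stationary law is uniform. The table of $X$ involves only its own past, so adjusting for the previous value of $X$ is valid. At lag zero this gives $E[\psi(Y_t)\mid do(X_t=x)]=\sigma\,\zeta(\alpha-T)1_x$, where $1_x$ is the indicator of $x$. Moreover, $P^\gamma\psi=\iota(T^\gamma1)+\alpha^\gamma(\zeta1)\phi$. Combining the two,

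$$E[\psi(Y_t)\mid do(X_{t-\gamma}=x)]=\zeta\Big[\alpha^\gamma\phi(x)\,1-\phi(x)\,T^\gamma1+\sigma\,(T^\gamma1)(x)\,(\alpha-T)1_x\Big].\tag{10}$$

Take $T=\varepsilon T_1$, where $T_1$ has simple non-zero eigenvalues, including a non-real pair. We also require that $T_1^\gamma1$ have no zero entry and that $1_x$ have a non-zero component along this pair. Both conditions hold generically.

For even $k$, put $T'=-T$. For odd $k$, obtain $T'$ by multiplying the non-real pair by $e^{\pm2\pi\sqrt{-1}/k}$. In that case define $R_1$ by applying these factors to the corresponding eigenvalues of $P$, and the factor $1$ to all others.

In both cases $R$ leaves $\mathcal F(\{X,Y\})$ invariant, agrees with $Q$ on $\mathcal F(\{X\})$, has uniform stationary law, and satisfies $R\iota(f)=\iota(T'f)$. So the competitor satisfies (10) with $T'$ in place of $T$. The vectors in brackets differ:

- If $k$ and $\gamma$ are even, their difference is $2\sigma(T^\gamma1)(x)\,T1_x\ne0$.
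- If $k$ is even and $\gamma$ is odd, their difference at any coordinate $x'\ne x$ is $2\phi(x)(T^\gamma1)(x')\ne0$.
- If $k$ is odd, then $T1_x$ and $T'1_x$ are linearly independent over the reals. The terms of order $\varepsilon^{\gamma+1}$ therefore differ, and so do the vectors for all small $\varepsilon\ne0$.

Choose $\zeta$ so that it separates the two vectors. A generic choice of the small eigenvalues makes the spectrum of $P$ simple and non-zero. As these eigenvalues tend to zero, the spectral projectors stay bounded. Hence $P$ and $R$ both tend to the uniform matrix, and both models are positive once the eigenvalues are small enough. ∎

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* Suppose that Condition B holds and that $Y$ is not anchored. Since $Y\notin Scc(X)$, Lemma 2(a) gives $Scc(X)\subseteq\mathbb M_1\subseteq Pa(Y)$. A node of $Scc(X)$ other than $X$ is then an ancestor of $Y$ in $\mathcal G^s\setminus\{X\}$, which contradicts Condition B.

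For the second item, if $W\to X$, then $W\in Pa(X)\setminus Pa(Y)$ and $Y\in Pa(Y)\setminus Pa(X)$, so $X$ and $Y$ are discordant. In the other two cases, $X$ is a common ancestor of $W$ and $Y$, and $W\in Pa(W)\setminus Pa(Y)$. If $X\to W$, then $Y\notin Pa(W)$. If $Y\to W$, then $Y$ has a parent outside $Pa(W)=\{Y,W\}$, because $X$ is a proper ancestor of $Y$. So $W$ and $Y$ are discordant. ∎

*Proof of Corollary 2.* Theorem 1 shows that item 1 implies item 2, which implies item 3. Theorem 2 shows that item 3 implies item 1. It also gives the last statement, since a strongly connected component with at most two nodes is complete. ∎
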